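\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqep}{\sqrt{\varepsilon}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}[1]{\Pr\{#1\}}
\newcommand{\x}{\vm{x}}
\newcommand{\z}{\vm{z}}
\newcommand{\w}{\vm{w}}
\newcommand{\e}{\vm{e}}
\newcommand{\q}{\vm{q}}
\newcommand{\s}{\vm{s}}
\newcommand{\g}{\vm{g}}
\newcommand{\h}{\vm{h}}
\newcommand{\p}{\vm{p}}
\newcommand{\rr}{\vm{r}}
\newcommand{\uu}{\vm{u}}
\newcommand{\vv}{\vm{v}}
\newcommand{\lk}{\vm{\ell}}
\newcommand{\A}{\vm{A}}
\newcommand{\B}{\vm{B}}
\newcommand{\K}{\vm{K}}
\newcommand{\Y}{\vm{Y}}
\newcommand{\NN}{\mathscr{N}}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\begin{document}
\title{\textbf{THE CYCLE SLIP EXPONENT OF THE MINIMUM NOISE ENERGY SMOOTHER: A CORRECTED FORMULA}}
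\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ezri, Bobrovsky and Schuss stated that the mean time to lose lock (MTLL) of the minimum noise energy phase smoother has small noise exponent $S/2$, where $S$ is the least action of a cycle slip. We show that this formula is false, and give a direct proof that the exponent is $S/8$. The linear phase model is assumed controllable, observable and invariant under phase shifts, with known initial state. The MTLL is the reciprocal of the long-run rate of slips, which are counted between small neighborhoods of the locked states or, in the first order model, between the states themselves. In that model the exponent is $2$ rather than $8$, and equals that of the causal phase-locked loop.
\end{abstract}

\section{Introduction}

A receiver that tracks a random phase $x(t)$ observes only $\sin x(t)$ and $\cos x(t)$, corrupted by noise of intensity $\eps$. When $\eps$ is small, the estimation error stays near one multiple of $2\pi$ for a long time and then moves to another. Such a move is called a cycle slip, and the mean time between slips is the mean time to lose lock (MTLL).

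The error of a phase-locked loop (PLL) is a diffusion, so its MTLL is the solution of an exit problem. The first order loop was solved by Viterbi \cite{Viterbi}, and loops of higher order can be treated by singular perturbations \cite{BS} or large deviations \cite{FW}. A smoother uses future measurements as well. The minimum noise energy (MNE) smoother selects the whole trajectory that best explains the record; discrete versions were studied in \cite{Ungerboeck,Scharf}. Its error satisfies no causal equation.

The MTLL $\tau_{nc}$ of this smoother was studied by Ezri, Bobrovsky and Schuss \cite{EBS}. They identified the action of an error trajectory and, by an asymptotic argument with order statistics, arrived at the formula $\eps\log\tau_{nc}\to S/2$, where $S$ is the least action of a slip \cite[eq.~(37)]{EBS}. For a Brownian phase this gives the exponent $8$, against $2$ for the PLL, or a gain of 12\,dB. The same gain is quoted for the causal MNE filter in \cite{FS}. We know of no rigorous treatment or earlier correction of the formula.

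The formula cannot be proved as stated, because it is false. For a Brownian phase, no estimator with continuous trajectories has an exponent above $6$ (Section~4). The purpose of this paper is to prove the correct statement,
\begin{equation}\label{main}
\lim_{\eps\to0}\eps\log\tau_{nc}=\frac S8 .
\end{equation}
We prove it for linear phase models of any order that are controllable, observable and invariant under phase shifts, with known initial state. Slips are counted between sufficiently small fixed neighborhoods of the locked states, which may be single points in the first order model. As in \cite{EBS}, the length of the record tends to infinity before the noise tends to zero.

The proof consists of two comparisons. Slips cannot be too rare, because no estimator can reliably tell a signal from a slipped copy of it. They cannot be too frequent, because the smoother must cost no more than the trajectory obtained by cutting a slip out. Neither comparison requires the distribution of the minimizer or a large deviations principle. This plan is the one used by Forney for error events in sequence estimation \cite{Forney1,Forney2}, and bounding estimation errors by binary tests goes back at least to Ziv and Zakai \cite{ZZ}. To handle a continuum of trajectories we use Gaussian perturbation and Jensen's inequality, a device from PAC-Bayesian statistics (see Catoni \cite{Catoni}). We also use the polygonal approximation familiar from proofs of Schilder's theorem. The model, the action and the expansion of the cost difference are taken from \cite{EBS}.

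\section{The mathematical model}

Vectors are set in bold, and the first coordinate of a state vector is denoted by the same letter in plain type. The signal $\x(t)\in\mathbb R^N$ and the integrated measurements $\Y(t)\in\mathbb R^2$ satisfy
\begin{equation}\label{model}
d\x=\A\x\,dt+\sqep\,\B\,d\w,\qquad d\Y=\h(x)\,dt+\sqep\,d\vv,\qquad 0\le t\le T.
\end{equation}
Here $\h(x)=[\sin x,\cos x]^T$, the processes $\w\in\mathbb R^d$ and $\vv\in\mathbb R^2$ are independent standard Brownian motions, $\x(0)=0$, $\Y(0)=0$, and $T$ is an integer. The \emph{locked states} are $\lk_n=[2\pi n,0,\dots,0]^T$, $n\in\mathbb Z$. We assume throughout that
\begin{equation}\label{H}
\A\lk_1=0,\qquad (\A,\B)\text{ is controllable},\qquad (\lk_1^T,\A)\text{ is observable}.
\end{equation}
The first condition makes every locked state an equilibrium, as is implicit in \cite{EBS}. The other two say that the model has no redundant states. Both examples of \cite{EBS} satisfy \eqref{H}.

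An \emph{admissible trajectory} on an interval $I$ is a solution $\rr$ of $\dot{\rr}=\A\rr+\B\uu$, together with its control $\uu\in L^2(I)$. Its \emph{action} is
\[
m_I(\rr)=\int_I\Big[4\sin^2\frac r2+|\uu|^2\Big]dt .
\]
We omit $I$ when it is clear. Adding a locked state to $\rr$ changes neither its control nor its action. Note also that $|\h(a+r)-\h(a)|^2=4\sin^2(r/2)$ for every $a$. The least action of a slip is
\begin{equation}\label{S}
S=\inf\big\{m_{[0,L]}(\rr):\ L>0,\ \rr\text{ admissible},\ \rr(0)=0,\ \rr(L)=\lk_n,\ n\neq0\big\}.
\end{equation}

The noise energy of an admissible $\z$ with control $\vm\zeta$ is formally $\int(|\dot{\Y}-\h(z)|^2+|\vm\zeta|^2)\,dt$. Since $|\h|=1$, the part that depends on $\z$ is
\[
J_I[\z]=\int_I|\vm\zeta|^2dt-2\int_I\h(z)\cdot d\Y ,
\]
where the last integral is defined pathwise by integration by parts. The \emph{MNE smoother} $\hat{\x}$ minimizes $J_{[0,T]}$ subject to $\z(0)=0$. The last integral is weakly sequentially continuous in $\vm\zeta$ and is $O(1+\|\vm\zeta\|_{L^2})$, so a minimizer exists. We fix any measurable choice of minimizer and write $\e=\hat{\x}-\x$.

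Let $U_n$ be the closed ball of radius $\delta<1$ about $\lk_n$. A \emph{slip} is completed whenever $\e$ enters a ball different from the last one it visited. Let $\NN_\delta(T)$ be the number of slips in $[0,T]$. The definition in \cite{EBS} corresponds to $\delta=0$, which we cover for $N=1$. For $N\ge2$ we take $\delta>0$, since a diffusion in several dimensions need not hit points. Following \cite[eq.~(35)]{EBS}, we set
\begin{equation}\label{tau}
\tau_{nc}=\lim_{T\to\infty}\frac{T}{\E\NN_\delta(T)} .
\end{equation}
We do not need this limit to exist: every assertion about $\tau_{nc}$ is proved for both the lower and the upper limit. No independence between slips is assumed.

\section{The MTLL in the MNE smoother}

We start with the deterministic properties of the action. Constants denoted by $C$ never depend on $\eps$, on $T$, or on the interval under consideration.

\begin{lemma}\label{det}
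There is a constant $C_0$ such that the following hold for every $\rho>0$.
\begin{enumerate}
\item[(a)] On any interval of positive integer length, two points within $\rho$ of the same locked state can be joined by an admissible trajectory of action at most $C_0\rho^2$.
\item[(b)] An admissible trajectory that passes from within $\rho$ of one locked state to within $\rho$ of another has action at least $S-2C_0\rho^2$.
\item[(c)] There is $c=c(\rho)>0$ such that an admissible trajectory on a unit interval, starting at distance at least $\rho$ from every locked state, has action at least $c$.
\end{enumerate}
Moreover, $0<S<\infty$.
\end{lemma}

\begin{proof}
In (a) we may take the locked state to be $0$. On a unit interval, controllability gives a control that is linear in the two endpoints, and $4\sin^2(r/2)\le r^2$. On a longer interval, steer to $0$ in the first unit of time and leave $0$ in the last. For (b), use (a) to join both ends to their locked states.

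Suppose (c) fails, so that $m_{[0,1]}(\rr_k)\to0$ for a sequence of such trajectories. After subtracting locked states, the points $\p_k=\rr_k(0)$ satisfy $|p_k|\le\pi$ and $|\p_k|\ge\rho$. Let $f_{\p}(t)$ be the first coordinate of $e^{\A t}\p$. The controls tend to $0$ in $L^2$, so $r_k-f_{\p_k}\to0$ uniformly. Hence $\cos f_{\p_k}\to1$ in $L^1[0,1]$.

If a subsequence of $\p_k$ converges to $\p$, then $f_{\p}$ takes values in $2\pi\mathbb Z$ and $|f_{\p}(0)|\le\pi$. Thus $f_{\p}\equiv0$ with $\p\ne0$, contrary to observability. Otherwise $|\p_k|\to\infty$, and along a subsequence $\p_k/|\p_k|\to\p$ with $f_{\p}(0)=0$ and $f_{\p}\not\equiv0$. On some fixed subinterval we then have $|\dot f_{\p_k}|\ge|\p_k|/C$ and $|\ddot f_{\p_k}|\le C|\p_k|$. Integration by parts shows that the integral of $\cos f_{\p_k}$ over this subinterval tends to $0$, again a contradiction.

Controllability gives $S<\infty$. Finally, extend a trajectory in \eqref{S} by a constant and apply (c) from a time at which $|r|=\pi$. This gives $S\ge c(1)$.
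\end{proof}

We fix $\delta_0\in(0,1)$ with $8C_0\delta_0^2\le S/2$.

The first comparison is between the signal and a shifted copy of it. It applies to any \emph{estimator}, by which we mean a measurable function of $\Y$ with continuous trajectories. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{two}
Let $\e$ be the error of any estimator. Let $\s$ be a deterministic admissible trajectory on $[0,T]$ with $\s(0)=0$, and let $a=\sqrt{m(\s)/\eps}>0$. There is a standard normal variable $Z$ such that, with $\Lambda=e^{aZ-a^2/2}$, every Borel set $G$ of trajectories satisfies
\begin{gather}
\Prob{\e+\s\in G}=\E[\Lambda;\ \e\in G],\label{shift}\\
\Prob{\e\in G}+\Prob{\e+\s\notin G}\ \ge\ 2\Phi(-a/2).\label{test}
\end{gather}
\end{lemma}

\begin{proof}
Let $\uu$ be the control of $\s$. The pair $(\x+\s,\Y)$ satisfies \eqref{model} once the adapted drift $\eps^{-1/2}\big(\uu,\ \h(x)-\h(x+s)\big)$ is added to $(\w,\vv)$. The squared length of this drift is deterministic and has integral $a^2$. The Girsanov density that removes it therefore has the stated form $\Lambda$. Under the new measure $(\x+\s,\Y)$ has the original law of $(\x,\Y)$, so $\e-\s$ has the original law of $\e$. This is \eqref{shift}. The left side of \eqref{test} is then at least $\E\min(1,\Lambda)=2\Phi(-a/2)$.
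\end{proof}

Since $\eps\log\Phi(-a/2)\to-m(\s)/8$, this lemma already accounts for the constant in \eqref{main}.

The second comparison is between the smoother and the signal. The signal has infinite energy, so we first replace it by a nearby admissible trajectory. By controllability, we can fix a matrix $\K$ such that all eigenvalues of $\A+\B\K$ have negative real part. Let $\eta>0$. On each \emph{cell} $[t,t+1]$, $t\in\mathbb Z$, let $\bar{\w}$ be the polygonal interpolation of $\w$ with $\nu$ equal steps, where $\nu\ge1$ is the least number for which $\sqep\,|\bar{\w}-\w|\le\eta$ on that cell. Let $\bar{\x}$ be the admissible trajectory with $\bar{\x}(0)=0$ and control
\[
\bar{\vm\zeta}=\sqep\,\dot{\bar{\w}}+\K(\bar{\x}-\x).
\]
It depends on $\w$ alone. From now on $I=[j,k]\subset[0,T]$ has integer endpoints and length $|I|\ge1$.

\begin{lemma}\label{ref}
We have $|\bar{\x}-\x|\le C\eta$ at all times, with $C$ independent of $\eta$. For each $\theta\in(0,1)$ there is $C_\theta$ such that, when $\eps/\eta^2$ is small enough,
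\[
\E\exp\Big\{\frac\theta2\int_I|\dot{\bar{\w}}|^2dt\Big\}\le C_\theta^{|I|}.
\]
\end{lemma}

\begin{proof}
The difference $\vm b=\bar{\x}-\x$ solves $d\vm b=(\A+\B\K)\vm b\,dt+\B\,d\vm f$, where $\vm f=\sqep(\bar{\w}-\w)$. Thus $\vm b-\B\vm f$ starts at $0$ and solves a stable linear equation with input bounded by $C\eta$. This proves the first claim.

The cells are independent, so it suffices to prove the second claim for one cell. The interpolation with a fixed number $n$ of steps has energy distributed as $\chi^2_{dn}$. The tail bound for the maximum of a Brownian bridge gives $\Prob{\nu>n}\le2dn\exp\{-2n\eta^2/(d\eps)\}$. Take $p>1$ with $p\theta<1$. By H\"older's inequality the expectation is at most
\[
\sum_{n\ge1}(1-p\theta)^{-dn/(2p)}\,\Prob{\nu>n-1}^{1-1/p},
\]
which is bounded uniformly for small $\eps/\eta^2$.
\end{proof}

For an admissible $\rr$ on $I$ with control $\uu$, put $\vm\varphi_r=\h(\bar x+r)-\h(\bar x)$. Writing $\|\cdot\|$ for the norm of $L^2(I)$, we have $m_I(\rr)=\|\vm\varphi_r\|^2+\|\uu\|^2$. Since $|\vm\varphi_r|^2=-2\vm\varphi_r\cdot\h(\bar x)$, substitution in $J_I$ gives
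\begin{equation}\label{diff}
J_I[\bar{\x}+\rr]-J_I[\bar{\x}]=m_I(\rr)-2Q_I(\rr),
\end{equation}
where
\begin{equation}\label{Q}
\begin{split}
Q_I(\rr)={}&\sqep\int_I\vm\varphi_r\cdot d\vv-\sqep\int_I\uu\cdot\dot{\bar{\w}}\,dt\\
&+\int_I\big[\vm\varphi_r\cdot(\h(x)-\h(\bar x))-\uu\cdot\K(\bar{\x}-\x)\big]dt .
\end{split}
\end{equation}
The next lemma says that, up to a small loss, $Q_I(\rr)$ obeys the Chernoff bound of a Gaussian variable of variance $\eps\,m_I(\rr)$, for all $\rr$ at once.

\begin{lemma}\label{noise}
Let $\lambda\neq0$ and $\gamma>0$. Define
\[
X_\lambda=\sup_{\rr}\Big[\lambda Q_I(\rr)-\Big(\frac{\lambda^2}2+\gamma\Big)m_I(\rr)\Big]\ \ge0,
\]
where $\rr$ ranges over the admissible trajectories on $I$ that start within distance $1$ of a locked state. If $\eta$, and then $\eps$, is small enough, then $\E\,e^{X_\lambda/\eps}\le e^{\gamma|I|/\eps}$ for every $I$.
\end{lemma}

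\begin{proof}
Subtracting a locked state, we may assume $|\rr(j)|\le1$. We bound the three terms of \eqref{Q} in turn. Constants may depend on $\lambda$ and $\gamma$, but not on $\eta$.

For the first term, condition on $\w$, so that $\bar x$ is fixed. Put $\kappa=\eps^{1/4}$. On an auxiliary probability space with a Brownian motion $\vm\beta$, consider
\[
d\z=\A\z\,dt+\kappa\B\,d\vm\beta,\qquad d\g=(\A+\B\K)\g\,dt+\kappa\B\,d\vm\beta ,
\]
both started at time $j$ from $\kappa$ times an independent standard normal vector. The process $\g$ is centered Gaussian, and $\E|\g(t)|^2\le C\kappa^2$ by stability. Let $\mu$ be the law of $\z$, and $\mu_r$ the law of $\rr+\g$.

The process $\rr+\g$ solves the equation for $\z$, with the initial value shifted by $\rr(j)$ and the drift $(\uu+\K\g)/\kappa$ added to $\vm\beta$. We use the following standard consequence of Girsanov's theorem (see \cite{Lehec}): the law of a Brownian motion with an added adapted drift $\vm a$ has entropy at most $\frac12\E\int|\vm a|^2dt$ relative to Wiener measure. With the chain rule for the initial value, it gives
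\begin{equation}\label{KL}
\mathrm{KL}(\mu_r\,|\,\mu)\le\frac{|\rr(j)|^2+\E\|\uu+\K\g\|^2}{2\kappa^2}\le\frac{1+\|\uu\|^2}{2\sqep}+C|I| .
\end{equation}
Let $\sigma^2(t)\le C\sqep$ be the variance of the first coordinate $g(t)$, and define
\[
\vm\psi_z=e^{\sigma^2/2}\h(\bar x+z)-\h(\bar x),\qquad
F(\z)=\frac\lambda\sqep\int_I\vm\psi_z\cdot d\vv-\frac{\lambda^2}{2\eps}\|\vm\psi_z\|^2,\qquad
W=\int e^F d\mu .
\]
For each $\z$ the variable $e^{F(\z)}$ has mean $1$, so $\E[W\,|\,\w]=1$. Since $\E\,\h(a+g(t))=e^{-\sigma^2(t)/2}\h(a)$, under $\mu_r$ the vector $\vm\psi_z(t)$ has mean $\vm\varphi_r(t)$ and mean square $|\vm\varphi_r(t)|^2+e^{\sigma^2(t)}-1$. Jensen's inequality gives $\int F\,d\mu_r\le\log W+\mathrm{KL}(\mu_r\,|\,\mu)$. We evaluate the left side by the stochastic Fubini theorem, multiply by $\eps$, and use \eqref{KL}:
\begin{equation}\label{t1}
\lambda\sqep\int_I\vm\varphi_r\cdot d\vv\le\frac{\lambda^2}2\|\vm\varphi_r\|^2+\frac\sqep2\|\uu\|^2+C\sqep\,|I|+\eps\log W .
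\end{equation}
This holds almost surely for each $\rr$, and $W$ does not depend on $\rr$. Both sides are continuous in $(\rr(j),\uu)\in\mathbb R^N\times L^2(I)$, the left side by integration by parts. By separability, \eqref{t1} holds almost surely for all $\rr$ simultaneously.

For the second term, Young's inequality with $\theta=\lambda^2/(\lambda^2+2\gamma/3)<1$ gives
\[
\Big|\lambda\sqep\int_I\uu\cdot\dot{\bar{\w}}\,dt\Big|\le\Big(\frac{\lambda^2}2+\frac\gamma3\Big)\|\uu\|^2+\frac{\theta\eps}2\|\dot{\bar{\w}}\|^2 .
\]
By Lemma~\ref{ref}, $\lambda$ times the third term is at most $C\eta\sqrt{|I|\,m_I(\rr)}\le\frac\gamma3m_I(\rr)+C\eta^2|I|$. Adding the three bounds, we obtain for $\sqep/2\le\gamma/3$
\[
X_\lambda\le\eps\log W+\frac{\theta\eps}2\|\dot{\bar{\w}}\|^2+C(\eta^2+\sqep)|I| .
\]
Now integrate first over $\vv$ and then over $\w$. Lemma~\ref{ref} gives $\E\,e^{X_\lambda/\eps}\le C_\theta^{|I|}e^{C(\eta^2+\sqep)|I|/\eps}$, and the claim follows.
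\end{proof}

We can now cut out the excursions of the smoother. The trajectory $\bar{\e}=\hat{\x}-\bar{\x}$ is admissible and stays within $C\eta$ of $\e$. Call an integer $j\in[0,T]$ an \emph{anchor} if $\bar{\e}(j)$ is within $\rho$ of a locked state. In particular $0$ is an anchor. The anchors divide $[0,T]$ into \emph{blocks}, and only the last block can fail to end at an anchor. Let $M_t$ be the action of $\bar{\e}$ on the block that contains the cell $[t,t+1]$.

\begin{lemma}\label{block}
Let $0<\alpha<1/16$ and $0<\rho\le1$, with $2C_0\rho^2\le\alpha^2$. If $\eta$, and then $\eps$, is small enough, then for all integers $0\le t<T$,
\begin{equation}\label{moment}
\E\exp\Big\{\Big(\frac18-\alpha\Big)\frac{M_t}\eps\Big\}\le e^{\alpha/\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c=c(\rho)$ be as in Lemma~\ref{det}. Choose $0<\gamma\le\alpha/4$ so small that
\begin{equation}\label{gamma}
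(1-\alpha)\Big(\frac18-\gamma\Big)-\frac{2\gamma}c\ge\frac18-\alpha .
\end{equation}
We shall use Lemma~\ref{noise} with this $\gamma$, for $\lambda=1/2$ and $\lambda=-1/\alpha$.

Fix $I=[j,k]$, put $M=m_I(\bar{\e})$, and suppose that $I$ is a block. Let $\lk$ and $\lk'$ be the locked states near $\bar{\e}(j)$ and $\bar{\e}(k)$. By Lemma~\ref{det}(a) there is an admissible $\q$ on $I$, from $\bar{\e}(j)$ to $\bar{\e}(k)-\lk'+\lk$, with $m_I(\q)\le\alpha^2/2$. Replace $\hat{\x}$ by $\bar{\x}+\q$ on $I$, and by $\hat{\x}-\lk'+\lk$ after time $k$. (If $k=T$ is not an anchor, let $\q$ end at $\lk$.) The new trajectory is admissible, and its cost outside $I$ is unchanged. The minimality of $\hat{\x}$ and \eqref{diff} give
\[
M\le2Q_I(\bar{\e})-2Q_I(\q)+m_I(\q).
\]
By the definition of $X_\lambda$,
\[
2Q_I(\bar{\e})\le4X_{1/2}+\Big(\frac12+4\gamma\Big)M,\qquad
-2Q_I(\q)\le2\alpha X_{-1/\alpha}+\Big(\frac1\alpha+2\alpha\gamma\Big)m_I(\q).
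\]
Hence $(\frac18-\gamma)M\le X_{1/2}+\frac\alpha2X_{-1/\alpha}+\frac\alpha2$.

Every cell of the block except the first starts at a time that is not an anchor. Lemma~\ref{det}(c) therefore gives $M\ge c(|I|-1)$. Combining these two inequalities with \eqref{gamma}, we find
\[
\Big(\frac18-\alpha\Big)M\le(1-\alpha)X_{1/2}+\alpha X_{-1/\alpha}+\alpha-2\gamma|I| .
\]
By the convexity of the exponential and Lemma~\ref{noise},
\[
\E\big[e^{(1/8-\alpha)M/\eps};\ I\text{ is a block}\big]\le e^{(\alpha-\gamma|I|)/\eps}.
\]
At most $n$ intervals $I$ of length $n$ contain a given cell, and $\sum_{n\ge1}ne^{-\gamma n/\eps}\le1$ for small $\eps$. Summing over $I$ proves \eqref{moment}.
\end{proof}

The asymptotic MTLL follows from Lemmas~\ref{two} and~\ref{block} by counting.

\begin{theorem}
Consider the model \eqref{model} with $\x(0)=0$, under assumption \eqref{H}. Let $0<\delta\le\delta_0$, or let $N=1$ and $\delta=0$. Then the MTLL \eqref{tau} of the MNE smoother satisfies
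\[
\lim_{\eps\to0}\eps\log\tau_{nc}=\frac S8=\inf\frac18\int\Big[4\sin^2\frac r2+|\uu|^2\Big]dt,
\]
where the infimum is over the solutions of $\dot{\rr}=\A\rr+\B\uu$ that join $0$ to another locked state.
\end{theorem}

\begin{proof}
Suppose first that $\delta>0$, and let $0<\alpha<\min(1/16,S)$. Choose $\rho\le\delta/2$ and $\eta$ so that Lemma~\ref{block} applies and $|\e-\bar{\e}|\le\delta/2$. Then $\e$ lies in one of the balls $U_n$ at every anchor.

\medskip\noindent\emph{Lower bound on $\tau_{nc}$.}
The slips completed in a block take place on non-overlapping subintervals of that block. During each of them $\bar{\e}$ passes from within $2\delta$ of one locked state to within $2\delta$ of another. By Lemma~\ref{det}(b) and the choice of $\delta_0$, this takes action at least $S/2$. So a block of action $M$ contains at most $2M/S$ slips.

A block with two or more slips has $M\ge S$. A block that ends at an anchor and has exactly one slip begins and ends near different locked states, so $M\ge S-2C_0\rho^2\ge S-\alpha$. Treating the last block separately, we get
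\[
\NN_\delta(T)\le\frac2S\Big(M_{T-1}+\sum_{t=0}^{T-1}M_t\,\mathbf 1\{M_t\ge S-\alpha\}\Big).
\]
For $\eps\le\alpha$ we have $M_t\le e^{\alpha M_t/\eps}$, so \eqref{moment} gives
\[
\E[M_t;\ M_t\ge b]\le\exp\big\{[\alpha-(\tfrac18-2\alpha)b]/\eps\big\}\qquad(b\ge0).
\]
Use this with $b=0$ for the term $M_{T-1}$ and with $b=S-\alpha$ for the sum. Divide by $T$, and let $T\to\infty$, $\eps\to0$ and $\alpha\to0$, in this order. The result is $\liminf\eps\log\tau_{nc}\ge S/8$.

\medskip\noindent\emph{Upper bound on $\tau_{nc}$.}
Fix an integer $D$ with $c(\rho)D/16\ge S+\alpha$. If $[t,t+D]\subset[0,T]$ contains no anchor, then $M_t\ge c(\rho)D$. By \eqref{moment}, this has probability at most $e^{-S/\eps}$.

Choose a trajectory in \eqref{S} of integer duration $L$ and action at most $S+\alpha$, and put $H=2D+L$. Consider a window $[t,t+H]\subset[0,T]$, with $t$ an integer. Translate the chosen trajectory to $[t+D,t+D+L]$ and extend it by constants to a trajectory $\s$ on $[0,T]$. Let $G$ be the set of trajectories that lie in two different balls at two integer times of the window.

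Suppose that both $[t,t+D]$ and $[t+D+L,t+H]$ contain an anchor, and that $\e\notin G$. Then $\e$ lies in the same ball at these two anchors, so $\e+\s\in G$. Consequently
\[
\Prob{\e+\s\notin G}\le\Prob{\e\in G}+2e^{-S/\eps}.
\]
With \eqref{test} this gives, for small $\eps$ and uniformly in $t$ and $T$,
\begin{equation}\label{window}
\Prob{\e\in G}\ge\Phi\Big(-\frac12\sqrt{\frac{S+\alpha}\eps}\Big)-e^{-S/\eps}\ge e^{-(S+2\alpha)/(8\eps)}.
\end{equation}
When $\e\in G$ the window contains a slip, and $[0,T]$ contains $\lfloor T/H\rfloor$ non-overlapping windows. Thus $\tau_{nc}\le He^{(S+2\alpha)/(8\eps)}$, and $\limsup\eps\log\tau_{nc}\le S/8$.

\medskip\noindent\emph{Exact slips for $N=1$.}
Since $\NN_0(T)\le\NN_{\delta_0}(T)$, the lower bound on $\tau_{nc}$ remains valid. For the upper bound, apply \eqref{window} with an auxiliary radius $\delta\in(0,\delta_0]$ to a window with $t\ge1$. There are deterministic integers $i\ne j$ in the window such that, with probability at least $(H+1)^{-2}\Prob{\e\in G}$, we have $e(i)\in U_n$ and $e(j)\in U_{n'}$ for some $n<n'$.

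Let $q$ be the polygonal function with $q(i)=-\delta$, $q(j)=\delta$ and $q=0$ at all other integers. It is admissible, with $m(q)\le C\delta^2$. On the event just described, $e+q$ belongs to the set $G_0$ of trajectories that take two different values of $2\pi\mathbb Z$ in the window. By \eqref{shift} and H\"older's inequality,
\[
\frac{\Prob{\e\in G}}{(H+1)^2}\le\E[\Lambda;\ e\in G_0]\le\big(\E\Lambda^{1/\delta}\big)^{\delta}\,\Prob{e\in G_0}^{1-\delta}\le e^{C\delta/\eps}\,\Prob{e\in G_0}^{1-\delta},
\]
where $C$ depends only on $\B$. Counting windows as before gives
\[
\limsup_{\eps\to0}\eps\log\tau_{nc}\le\frac{(S+2\alpha)/8+C\delta}{1-\delta}.
\]
Letting $\alpha,\delta\to0$ completes the proof.
\end{proof}

\section{The MTLL for the first and second order phase models}

In the first order model the phase is a Brownian motion, so $N=1$, $\A=0$ and $\B=1$. Every slip satisfies
\[
m(r)=\int\Big[4\sin^2\frac r2+\dot r^2\Big]dt\ge4\int\Big|\sin\frac r2\Big|\,|\dot r|\,dt\ge4\int_0^{2\pi}\sin\frac\phi2\,d\phi=16 .
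\]
Equality holds on the whole line for $r_*(t)=4\arctan e^t$, since $\dot r_*=2\sin(r_*/2)=2/\cosh t$. Cutting off the tails of $r_*$ by Lemma~\ref{det}(a) shows that $S=16$, in agreement with \cite{EBS}. The theorem now gives
\[
\lim_{\eps\to0}\eps\log\tau_{nc}=2,
\]
in place of the value $8$ in \cite[eq.~(41)]{EBS}. The exponent of the first order PLL is also $2$ (see \cite{Viterbi} and \cite[eq.~(44)]{EBS}). The claimed gain of 12\,dB in the exponent therefore disappears.

The value $8$ can also be excluded by Lemma~\ref{two} alone. This argument does not depend on how the smoother is defined in white noise.

\begin{proposition}
In the first order model with $\delta=0$, the MTLL $\tau$ of any estimator with continuous trajectories, defined as in \eqref{tau}, satisfies $\limsup_{\eps\to0}\eps\log\tau\le6$.
\end{proposition}

\begin{proof}
Let $\alpha>0$. Joining three nearly optimal slips gives a trajectory $s$ that rises from $0$ to $6\pi$ on a window $[t,t+L]$, is constant before and after it, and has $m(s)\le48+\alpha$. Let $G_0$ be the set of trajectories that take two different values of $2\pi\mathbb Z$ in the window.

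If $e\notin G_0$ and $2\pi n\le e(t)<2\pi(n+1)$, then $e(t+L)$ lies in the open interval $(2\pi(n-1),2\pi(n+2))$, whose length is $6\pi$. Hence $e$ and $e+s$ cannot both lie outside $G_0$. By \eqref{test},
\[
\Prob{e\in G_0}\ge\Phi\big(-\tfrac12\sqrt{(48+\alpha)/\eps}\,\big).
\]
Counting non-overlapping windows gives $\limsup\eps\log\tau\le(48+\alpha)/8$.
\end{proof}

In the second order model the phase is an integrated Brownian motion, the state is $[x,\dot x]^T$, and the action is $\int[4\sin^2(r/2)+\ddot r^2]\,dt$. The trajectory $r_*$ now has action $8+8/3$, so $S\le32/3$. For $0<\delta\le\delta_0$ we obtain
\[
\lim_{\eps\to0}\eps\log\tau_{nc}=\frac S8\le\frac43,
\]
in place of the value $5$ in \cite[eq.~(50)]{EBS}. That paper reports the numerical values $S/2\approx5$ and, for the exponent of the PLL, $0.85$. We have not recomputed them. If they are accepted, the exponent of the smoother is about $1.25$, and its gain is about $\frac{40}3\log_{10}(1.25/0.85)\approx2.2$\,dB rather than $10.25$\,dB.

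\section{Discussion and conclusions}

The factor of four can be traced to one step of \cite{EBS}. There the cost difference $\Delta J[\rr_k]$ of an error trajectory is Gaussian, with mean $m_k=m(\rr_k)$ and variance $4\eps m_k$. The set $A_k$ consists of the values of $\Delta J[\rr_k]$ given which every competitor has a larger expected cost. After eq.~(25) it is asserted that $A_k$ shrinks to the point $-m_k$ as more competitors are added. This leads to the exponent $(2m_k)^2/(8m_k)=m_k/2$.

The assertion fails for the cheapest slip. Consider the admissible trajectories on $[0,T]$ that start at $0$ and end at a locked state, and let $\rr_k$ have least action among those that do not end at $0$. For $a=(1-2\theta)m_k$, the covariance formula \cite[eq.~(17)]{EBS} gives
\[
\E\big\{\Delta J[\rr_j]\ \big|\ \Delta J[\rr_k]=a\big\}-a=(1-\theta)(m_j-m_k)+\theta\,m(\rr_j-\rr_k).
\]
At least one of $\rr_j$ and $\rr_j-\rr_k$ ends at a nonzero locked state, and so has action at least $m_k$. The right side is therefore positive whenever $\rr_j\ne\rr_k$ and $\frac12<\theta<1$. However many of these competitors are used, $A_k$ contains the whole interval $(-m_k,0)$. Its probability is governed by the endpoint $0$, which gives $m_k/8$.

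In geometric terms, the noise does not have to imitate a complete slip. It only has to carry the data halfway from the true trajectory to the slipped one, and half the distance costs a quarter of the energy. The action found in \cite{EBS} thus governs the MTLL of the smoother, with coefficient $1/8$. Our result concerns the exponent only, and leaves open how much smoothing improves the pre-exponential factor.

\end{document}
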